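# The Price of Batch Sampling in One-Sided Sequential Tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose the observations are i.i.d. with a finite exponential moment, and a batch of $i$ observations costs $p+ci$, where $p\ge c>0$. Consider any monotone sequential test, that is, a test whose sample size $N$ is the exit time of the partial sums from two arbitrary boundaries. We show that it can be run in batches, with the same terminal decision and without knowledge of the distribution, at an extra expected cost of at most
$$(1+\varepsilon)\,p\log^2(e+cEN/p)+Cp .$$
Here $C$ depends only on $\varepsilon$ and on a standardized exponential moment. For one-sided problems in exponential families, this bounds the effect of the set-up cost $p$ on the attainable risk.

The leading constant 1 is best possible. Take normal observations with variance $1/c$, a fixed sub-Gaussian prior, and monotone losses satisfying integrability and nondegeneracy conditions. Then the set-up cost raises the Bayes risk by $(1+o(1))\,p\log^2(1/p)$ as $p\to0$ with $c\le p$. If the batch sizes are fixed in advance, the increase is of order $\sqrt p$.

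## Introduction

Let $X_1,X_2,\ldots$ be i.i.d. from a one parameter exponential family $\{F_\theta\}$, and suppose we must decide between $H_1:\theta<\theta_0$ and $H_2:\theta\ge\theta_0$. The data are collected in batches. A batch of size $i$ costs $p+ci$, and its size may depend on the earlier data.

For $p=0$ this is the ordinary sequential problem, in which only monotone tests are needed, by Sobel [18] and Brown, Cohen and Strawderman [4]. Greenshtein [9] studied the shape of Bayes procedures with batches. Under a total positivity condition he proved monotonicity for batch sizes one and two, and he extended it to more sizes in two symmetric normal examples.

These results leave open how much the set-up cost adds to the risk, and how much is gained by varying the batch sizes. With batches of constant size, a test with expected sample size $n$ can be reproduced at an extra cost of order $\sqrt{pcn}+p$. The purpose of this paper is to show that monotonicity reduces this to $p\log^2(cn/p)$. One explicit rule achieves the bound for all boundaries, however irregular, and for all $\theta$ in the interior of the natural parameter space (Theorem 1). In a wide class of normal problems, no batch procedure does better to leading order (Theorem 2).

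Variable batch sizes were also studied by Hayre [10] and Schmitz [16]. Jennison and Turnbull [11] compared them numerically with fixed sizes, and Dyrssen and Ekström [7] treated two simple hypotheses for a Wiener process with costly observations. The closest asymptotic results are Lorden's three-stage tests [12] and Bartroff's optimal multistage procedures [1], [2]. For fixed simple hypotheses and vanishing error probabilities, the drift carries the sums to the boundary, and [2] gives a more precise answer than our worst-case bound. Theorem 1 needs neither separated hypotheses nor small error probabilities. Theorem 2 concerns the case in which the error probabilities do not vanish.

Our rule borrows the idea of Muller's walk on spheres [14], whose rate of convergence was determined by Binder and Braverman [3]. The main new tool is an occupation inequality of Hardy type for a random walk between arbitrary boundaries (Lemma 5).

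## Section 1: Preliminaries

Write $S_m=X_1+\cdots+X_m$. A sequential test $D$ consists of a stopping variable $N$ and a terminal decision $d\in\{d_1,d_2\}$, where $d_i$ accepts $H_i$. Any randomization uses one auxiliary variable drawn at the start. The losses are nonnegative, $L(\theta,d_1)$ is nondecreasing, and $L(\theta,d_2)$ is nonincreasing.

A batch procedure takes $J$ batches containing $N^*$ observations in all. It sees the individual observations of a batch when the batch is complete. Its risk is
$$R_p(\theta,\cdot)=pE_\theta J+cE_\theta N^*+E_\theta L(\theta,d).$$
A sequential test has batches of size one, and $R_0$ is its usual risk. For a given prior $\pi$, let $B(p,c)$ be the infimum of $\int R_p\,d\pi$ over all batch procedures.

**Definition 1.1:** A stopping variable $N$ is *monotone* if there are constants $-\infty\le a_m\le b_m\le\infty$, $m\ge1$, such that $a_m\le S_m\le b_m$ on $\{N>m\}$ and $S_m\notin(a_m,b_m)$ on $\{N=m\}$. A test is monotone if its stopping variable is.

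**Proposition 1.1:** Let $\{F_\theta\}$ be a one parameter exponential family.

(i) If the losses are integrable under $\pi$, then $B(0,c)$ is attained by a monotone test.

(ii) For the 0–1 loss and any test $D$, there is a monotone test $D'$ with $R_0(\theta,D')\le R_0(\theta,D)$ for all $\theta$.

**Proof:** [18], [4]; see also Lemma 3 of [9].

### Random Walk Estimates

**Definition 1.2:** $\mathcal P_M$ is the class of distributions whose mean $\mu$ and variance $\sigma^2>0$ satisfy $E\exp\{|X_1-\mu|/(M\sigma)\}\le2$.

In an exponential family, one $M$ serves for any compact set of interior points of the natural parameter space. For the normal and the exponential distributions, one $M$ serves for all $\theta$.

In Sections 1 and 2, $C$ denotes a constant that depends only on $M$ and may change from line to line. Further dependence is shown by subscripts.

**Proposition 1.2:** Let the $X_i$ have a distribution in $\mathcal P_M$ with $\mu=0$ and $\sigma=1$. Put $\Lambda(z)=\log Ee^{zX_1}$.

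(i) $\Lambda(z)\le z^2/2+C|z|^3$ for $|z|\le1/(2M)$.

(ii) $P(\max_{k\le h}|S_k|\ge x\sqrt h)\le2\exp(-x^2/2+Cx^3/\sqrt h)$ for $0\le x\le\sqrt h/(2M)$.

(iii) The same probability is at most $C_jx^{-j}$ for all $x>0$ and $j\ge2$. This bound also holds for the sums of $X_i^2-1$.

(iv) $|P(S_h\le x\sqrt h)-\Phi(x)|\le C/\sqrt h$ for all $x$.

**Proof:** Part (i) is Taylor's formula. Part (ii) is Doob's inequality for $e^{\pm zS_k}$ with $z=x/\sqrt h$. Part (iii) follows from the inequalities of Doob and Rosenthal, and (iv) is the Berry–Esseen theorem; see [15]. □

## Section 2: Main Theorem

Let $D$ be a monotone test and let $p\ge c>0$. Put $u=\lceil p/c\rceil$, so that $p\le cu\le2p$. Define
$$\ell(h)=\log(h/u),\qquad r(h)=\sqrt h\,\Big(\sqrt{2\ell(h)}+\ell(h)^{1/4}\Big),$$
$$h_-(t)=\lceil u\,\ell(t)\rceil,\qquad h_+(t)=\lceil t\,\ell(t)^{-3/4}\rceil .$$
For integers $t\ge3u$ we have $u\le h_-(t)\le h_+(t)\le t$. Let $\hat\mu_t=S_t/t$ and $\hat\sigma_t^2=t^{-1}\sum_{i\le t}(X_i-\hat\mu_t)^2$.

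**Definition 2.1:** After $t$ observations, a batch size $h$ is *safe* if
$$\big[S_t+k\hat\mu_t-\hat\sigma_tr(h),\ S_t+k\hat\mu_t+\hat\sigma_tr(h)\big]\subset(a_{t+k},b_{t+k}),\qquad k=1,\ldots,h .$$
The procedure $D^*$ samples as long as the number $t$ of observations taken is less than $N$. Its first batch has size $3u$. Each later batch has the largest safe size in $[h_-(t),h_+(t)]$, or size $h_-(t)$ if none is safe. Once $t\ge N$, it makes the decision of $D$.

Thus $D^*$ and $D$ have the same operating characteristic, and $D^*$ does not involve the distribution of the observations.

**Theorem 1:** For every $\varepsilon>0$ and $M$ there is a constant $C(\varepsilon,M)$ with the following property. For all $p\ge c>0$, every monotone test $D$, and every distribution in $\mathcal P_M$ under which $EN<\infty$, the procedure $D^*$ satisfies
$$pEJ+cE(N^*-N)\le p\Big[(1+\varepsilon)\log^2\Big(e+\frac{cEN}{p}\Big)+C(\varepsilon,M)\Big].$$

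We first introduce some notation and prove five lemmas. Standardizing the observations and the boundaries does not change $D^*$, so we assume $\mu=0$ and $\sigma=1$. Put $n=EN$.

Fix $\kappa\ge2$ and an integer $v\ge1$, and let $\lambda=\log(e+n/v)$. Define
$$\delta_s^+(x)=(b_s-x)^+,\qquad \delta_s^-(x)=(x-a_s)^+,$$
$$\rho_m^\pm(x)=\inf_{s\ge1}\Big\{\delta_s^\pm(x)+\kappa\sqrt{|s-m|+v}\Big\}.$$
Put $\delta_s=\min(\delta_s^+,\delta_s^-)$ and $\rho_m=\min(\rho_m^+,\rho_m^-)$. Thus $\rho_m(x)$ measures the distance in space and time from $(m,x)$ to the stopping region.

Each $\rho_m^\pm$ is at least $\kappa\sqrt v$, and is either identically infinite or Lipschitz with constant 1. The function $\rho_m^+$ is nonincreasing and $\rho_m^-$ is nondecreasing. We set $1/\infty=0$.

Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of everything else, and put $Y_m=S_m+U$. Conditioning on the past always includes $U$ and the auxiliary randomization. Denote
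$$Q=E\sum_{m=1}^N\sum_\pm\rho_m^\pm(Y_{m-1})^{-2},\qquad y(t,h)=h^{-1/2}\min_{t+h\le s\le t+7h}\delta_s(Y_t).$$
Note that $Q\le2n/(\kappa^2v)<\infty$.

**Lemma 1:** For $K\ge1$, $t\ge0$ and $h\ge C_K$,
$$P(N>t,\ y(t,h)\le K)\le C_KP(t<N\le t+7h).$$

**Proof:** Condition on the past at time $t$, and suppose the event on the left occurs. By symmetry we may assume that $b_s\le S_t+(K+1)\sqrt h$ for some $s\in[t+h,t+7h]$. By Proposition 1.2(iv), the conditional probability of $S_s>b_s$ is at least $(1-\Phi(K+1))/2$ for large $h$. Finally, $S_s>b_s$ implies $N\le s$. □

Call the term $(m,\pm)$ of $Q$ *flat* if $\rho_m^\pm$ is finite and fails to be linear with slope $\mp1$ on $[Y_{m-1}-\sqrt v,\,Y_{m-1}+\sqrt v]$. Let $Q_f$ be the contribution of the flat terms to $Q$.

**Lemma 2:** If $\kappa\ge K\ge2$ and $v\ge C_K$, then $Q_f\le CK^{-4}Q+C_K\kappa^{-2}\lambda$.

**Proof:** Suppose $(m,+)$ is flat. On a bounded interval only finitely many $s$ matter in the definition of $\rho_m^+$. Hence, at some $x$ within $\sqrt v$ of $Y_{m-1}$, the infimum is attained by an $s$ with $b_s\le x$. For this $s$,
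$$\delta_s(Y_{m-1})\le\sqrt v,\qquad \rho_m^+(Y_{m-1})\ge\tfrac\kappa2\sqrt{|s-m|+v}.$$
Choose $h\in\{2v,4v,\ldots\}$ with $h/2\le|s-m|+v<h$. The term is then at most $8/(\kappa^2h)$. The other sign is treated in the same way, so
$$Q_f\le\sum_h\frac{16}{\kappa^2h}\sum_mP(A_{m,h}),$$
where $A_{m,h}$ is the event that $N\ge m$ and $\delta_s(Y_{m-1})\le\sqrt h$ for some $s$ with $|s-m|<h$.

The inner sum is at most $n$, so the values $h>n$ contribute at most $C\kappa^{-2}$. There are at most $C\lambda$ other values of $h$. For each of them, the indices $m\le2h$ contribute at most $2h$ to the inner sum. For $m>2h$ put $t=m-2h$. By Lemma 1, the parts of the events $A_{m,h}$ on which $y(t,h)\le K$ contribute at most $7hC_K$. Together these terms give at most $C_K\kappa^{-2}\lambda$.

If $y=y(t,h)>K$, then $A_{m,h}$ requires $|Y_{m-1}-Y_t|\ge(y-1)\sqrt h$. This has conditional probability at most $Cy^{-4}$. The remaining contribution is therefore at most
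$$C\,E\sum_{t<N}\ \sum_h\frac{1\{y(t,h)>K\}}{\kappa^2h\,y(t,h)^4}.$$
Put $\rho=\rho_{t+1}(Y_t)$, and note that $\rho\le(y(t,h)+3\kappa)\sqrt h$. If $h<\rho^2/(36\kappa^2)$, then $y(t,h)\ge\rho/(2\sqrt h)$, and the sum over these $h$ is at most $C\kappa^{-4}\rho^{-2}$. The sum over the other $h$ is at most $CK^{-4}\rho^{-2}$. Summing over $t$ gives $CK^{-4}Q$. □

Given measurable functions $\psi_m$ with $|\psi_m|\le1/(2M)$, define
$$\xi(T,t)=\sum_{m=T+1}^t\big[\psi_m(Y_m)X_m-\Lambda(\psi_m(Y_m))\big].$$
We will bound the mean of this sum from above by reading time backward, and from below by reading it forward. The use of both directions is in the spirit of Lyons and Zheng [13].

**Lemma 3:** For integers $1\le T<t$ and measurable $g\ge0$,
$$E\big[e^{\xi(T,t)}g(Y_t)\big]\le CT^{-1/2}\int g(z)\,dz .$$

**Proof:** By Proposition 1.2(iv), $Y_T$ has a density bounded by $CT^{-1/2}$, and it is independent of $X_{T+1},\ldots,X_t$. Replace the density by this bound, and change the variable of integration from $Y_T$ to $z=Y_t$.

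For fixed $z$, the quantity $Y_m=z-X_t-\cdots-X_{m+1}$ does not involve $X_{T+1},\ldots,X_m$. Integrate first over $X_{T+1}$, then over $X_{T+2}$, and so on. Each factor $\exp\{\psi_m(Y_m)X_m-\Lambda(\psi_m(Y_m))\}$ integrates to 1. □

From now on $T$ ranges over $\{8v,16v,\ldots\}$. For $T<m\le2T$ put $R=\kappa\sqrt T/2$ and
$$\psi_m=(1/\rho_m^+-1/R)^+-(1/\rho_m^--1/R)^+ .$$
The reciprocal of the distance is the test function in the usual proof of Hardy's inequality. We have $|\psi_m|\le1/(\kappa\sqrt v)$. Let $\nu=\min(v\lceil N/v\rceil,2T)$. Put $\xi_T=\xi(T,\nu)$ on $\{N>T\}$, and $\xi_T=0$ elsewhere.

**Lemma 4:** For $0<\varepsilon<1$ and $v\ge C_\kappa$,
$$\sum_TE\xi_T\le\big(\tfrac12+\varepsilon+C/\kappa\big)\lambda+C_{\varepsilon,\kappa}\sqrt\lambda .$$

**Proof:** Let $G\subset\{N>T\}$, and let $t$ range over the possible values of $\nu$ on $G$. Take functions $g_t\ge0$ with $g_\nu(Y_\nu)>0$ on $G$. Jensen's inequality and Lemma 3 give
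$$E[\xi_T+\log g_\nu(Y_\nu);G]\le P(G)\log\frac{CT^{-1/2}\sum_t\int g_t}{P(G)} .\tag{2.1}$$
In particular, take $g_t(z)=e^{-|z|/\sqrt T}$ and use $E\max_{m\le2T}Y_m^2\le CT$. If $\nu$ has at most $k$ values on $G$, we obtain
$$E[\xi_T;G]\le C(1+\log k)\sqrt{P(G)} .\tag{2.2}$$
Also, for any events $G_T\subset\{N>T\}$,
$$\sum_T\sqrt{P(G_T)}\le C\Big(\lambda\sum_TP(G_T)\Big)^{1/2}+C .\tag{2.3}$$
This follows from the Cauchy–Schwarz inequality for $T\le n$, and from $P(G_T)\le n/T$ for $T>n$.

Put $q=T/v$, $t_i=T+iv$, $W=q^\varepsilon\sqrt T$ and $w=q^\varepsilon\sqrt v$. Let $\Omega_T$ be the event that $|Y_m|\le W$ on $[T,2T]$ and that $Y$ oscillates by at most $w$ on each block $[t_{i-1},t_i]$, $1\le i\le q$. Proposition 1.2(iii) gives $P(\Omega_T^c)\le C_\varepsilon/q$. We divide $\{N>T\}$ into three parts.

*(a) The event $G_T=\{T<N\le2T\}\cap\Omega_T$.* Let $\bar b_i=\min\{b_s:t_{i-1}<s\le t_i\}$, and define
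$$\beta_0=W,\qquad\beta_i=\max\{-W,\ \min(\beta_{i-1}+w,\ \bar b_i+2w)\}.$$
By induction, $Y_{t_i}\le\beta_i$ on $\Omega_T\cap\{N>t_i\}$.

Suppose that $\Omega_T$ occurs, $t_{i-1}<N\le t_i$ and $S_N\ge b_N$. Then $\nu=t_i$ and $Y_\nu\ge\max(-W,\bar b_i-2w)$. Consequently
$$Y_\nu\in[\beta_i-4w,\ \beta_{i-1}+w].$$
These intervals are not random, and their lengths telescope. Their total length is at most $2W+5qw\le7q^{1/2+\varepsilon}\sqrt T$. There are similar intervals for the case $S_N\le a_N$.

Let $g_{t_i}$ be the indicator of the union of the two $i$th intervals. By (2.1),
$$E[\xi_T;G_T]\le(\tfrac12+\varepsilon)P(G_T)\log q+C\sqrt{P(G_T)} .$$
The events $G_T$ are disjoint, and $\sum_TP(G_T)\log q\le E\log(e+N/v)\le\lambda$. By (2.3), the sum over $T$ is at most $(\frac12+\varepsilon)\lambda+C\sqrt\lambda$.

*(b) The event $\{T<N\le2T\}\setminus\Omega_T$.* By (2.2) its contribution is at most $C_\varepsilon q^{-1/2}(1+\log q)$. The sum over $T$ is at most $C_\varepsilon$.

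*(c) The event $\{N>2T\}$.* Here $\nu=2T$. Moreover $\xi_T$ vanishes outside the part $G_T'$ on which $\psi_m(Y_m)\ne0$ for some $m\in(T,2T]$.

Put $h=T/4$ and $t=T/2$. If $\psi_m(Y_m)\ne0$, then $\delta_s(Y_m)<\kappa\sqrt h$ for some $s$ with $|s-m|<h$. Such an $s$ lies in $[t+h,t+7h]$. Hence either $y(t,h)\le2\kappa$ or $|Y_m-Y_t|\ge\kappa\sqrt h$. Lemma 1 and Kolmogorov's inequality give
$$P(G_T')\le C_\kappa P(T/2<N\le9T/4)+6\kappa^{-2}P(N>T/2).$$
Thus $\sum_TP(G_T')\le3C_\kappa+C\kappa^{-2}\lambda$. By (2.2) with $k=1$, and by (2.3), this part contributes at most $C\lambda/\kappa+C_\kappa\sqrt\lambda$. □

**Lemma 5:** For every $\varepsilon>0$ there are $\kappa$ and an integer $v_0$, depending only on $\varepsilon$ and $M$, such that for all $v\ge v_0$,
$$E\sum_{m=1}^N\rho_m(S_{m-1})^{-2}\le(1+\varepsilon)\log(e+n/v)+C_\varepsilon .$$

**Proof:** Let $T<m\le2T$, and condition on the past at time $m-1$. Write $x=Y_{m-1}$, $X=X_m$ and $\rho^\pm=\rho_m^\pm(x)$. The function $\phi=(1/\rho_m^+-1/R)^+$ is nondecreasing. Hence
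$$E[\phi(x+X)X]=E[(\phi(x+X)-\phi(x))X],$$
where the last integrand is nonnegative.

Suppose $(m,+)$ is not flat and $\rho^+\le R/2$. For $|X|\le\sqrt v$ we then have $\rho_m^+(x+X)=\rho^+-X\le(1+1/\kappa)\rho^+\le R$, and the integrand equals $X^2/[\rho^+(\rho^+-X)]$. For $v\ge C_\kappa$ the expectation is therefore at least $(1-2/\kappa)(\rho^+)^{-2}$. The second part of $\psi_m$ is handled symmetrically.

Next,
$$\psi_m(x+X)^2\le\sum_\pm\rho_m^\pm(x+X)^{-2}\le(1+|X|/\kappa)^2\sum_\pm(\rho^\pm)^{-2}.$$
By Proposition 1.2(i), the conditional mean of the $m$th term of $\xi_T$ is at least
$$\sum_\pm\Big[\big(\tfrac12-C/\kappa-1\{(m,\pm)\text{ is flat}\}\big)(\rho^\pm)^{-2}-4R^{-2}\Big].$$
It is also at least $-C/(\kappa^2v)$. Use the first bound for $m\le N$, and the second for the fewer than $v$ indices with $N<m\le\nu$. Both conditions on $m$ are determined at time $m-1$.

We have $TR^{-2}=4\kappa^{-2}$ and $\sum_TP(N>T)\le C\lambda$. The indices $m\le8v$ contribute at most $16\kappa^{-2}$ to $Q$. Therefore
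$$(\tfrac12-C/\kappa)Q\le\sum_TE\xi_T+Q_f+C\kappa^{-2}\lambda .$$
Lemmas 2 and 4 now give
$$\big(\tfrac12-C/\kappa-CK^{-4}\big)Q\le\big(\tfrac12+\varepsilon+C/\kappa+C_K\kappa^{-2}\big)\lambda+C_{\varepsilon,\kappa}\sqrt\lambda .$$
Choose $K$ large, then $\kappa$, and then $v_0$. Since $\varepsilon$ is arbitrary and $\rho_m(Y_{m-1})\le(1+1/\kappa)\rho_m(S_{m-1})$, the lemma follows. □

**Proof of Theorem 1:** Fix $0<\varepsilon<\frac12$, and take $\kappa,v_0$ from Lemma 5. In this proof $\lambda=\log(e+n/u)$. Let $A$ be a sufficiently large integer, depending only on $\varepsilon$ and $M$.

*Estimation.* Call $t$ *good* if
$$t\ge Au,\qquad|\hat\mu_t|\le3\sqrt{\ell(t)/t},\qquad|\hat\sigma_t-1|\le1/\ell(t).$$
For $k\ge Au$, the probability that some $t\in[k,2k]$ is not good is at most $C(k/u)^{-2}$. This follows from Proposition 1.2(ii) for the mean, and from (iii) with $j=6$ for the variance. Hence the last time $t^*$ that is not good satisfies $Et^*\le C_\varepsilon u$.

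Let $t$ be good, let $h_-(t)\le h\le h_+(t)$, and write $\ell=\ell(h)$. Then $\log\log A\le\ell\le\ell(t)$. If $h\le t/\ell(t)$, we have $h|\hat\mu_t|\le3\sqrt h$. Otherwise $\ell\ge\ell(t)/2$, and $h\le h_+(t)$ gives $h|\hat\mu_t|\le C\ell^{1/8}\sqrt h$. In both cases, for large $A$,
$$h|\hat\mu_t|+|\hat\sigma_t-1|\,r(h)\le\tfrac12\ell^{1/4}\sqrt h .\tag{2.4}$$

*Superfluous observations.* The difference $N^*-N$ is at most the size of the last batch. Suppose a safe batch of size $h$ starts at a good time $t$. By (2.4), it can be the last one only if
$$\max_{k\le h}|S_{t+k}-S_t|\ge\sqrt h\big(\sqrt{2\ell}+\tfrac12\ell^{1/4}\big).$$
Since $h\ge e^\ell$, Proposition 1.2(ii) bounds the conditional probability of this by $4\exp(-\ell-\ell^{3/4}/2)\le\varepsilon u/h$.

A last batch of any other kind is the first batch, or starts at a time that is not good, or has size $h_-(t)$ with $t<N$. Its size is then at most $3u+t^*+1+u\log(e+N/u)$. Thus
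$$E(N^*-N)\le u(\varepsilon EJ+\lambda+C_\varepsilon).\tag{2.5}$$

*Number of batches.* At most $1+t^*/u$ batches start at time 0 or at a time that is not good. A batch of size $h_+(t)$ increases $\ell(t)$ by at least $\ell(t)^{-3/4}/2$, so there are at most $1+2\log^{7/4}(e+N/u)$ such batches. The function $\log^2(e+x)$ is concave, so their expected number is at most $1+2\lambda^{7/4}$.

Let $J'$ be the number of remaining batches. Consider one of them, with starting time $t$ and size $h<h_+(t)$. The size $h+1$ is not safe. By (2.4) there is an $s\in(t,t+h+1]$ with
$$\delta_s(S_t)\le(1+\varepsilon)\sqrt{2h\ell}.$$
Call the batch *calm* if $\max_{k<h}|S_{t+k}-S_t|\le\varepsilon\sqrt{2h\ell}$. By Kolmogorov's inequality, this has conditional probability at least $1-\varepsilon$ for large $A$.

We now display the dependence of $\rho_m$ on $v$. In a calm batch,
$$\rho_m(S_{m-1};v)\le(1+2\varepsilon)\sqrt{2h\ell}+\kappa\sqrt{2h}\le(1+3\varepsilon)\sqrt{2h\ell}$$
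for all $t<m\le t+h$ and $v\le h$. Put $v_j=2^jv_0u$ and
$$\Sigma=\sum_{j\ge0}\sum_{m=1}^N\rho_m(S_{m-1};v_j)^{-2}.$$
At least $(1-\varepsilon)\ell/\log2$ indices $j$ satisfy $v_j\le h$. Every calm batch counted in $J'$, except possibly the last batch, therefore contributes at least $(1-\varepsilon)/[2(1+3\varepsilon)^2\log2]$ to $\Sigma$. Different batches involve different indices $m$. Hence
$$(1-\varepsilon)EJ'\le1+\frac{2(1+3\varepsilon)^2\log2}{1-\varepsilon}\,E\Sigma .$$
Use Lemma 5 when $v_j\le n$, and the bound $\rho_m^{-2}\le1/v_j$ otherwise. This gives
$$E\Sigma\le\sum_{v_j\le n}\big[(1+\varepsilon)(\lambda-j\log2)+C_\varepsilon\big]+2\le\frac{(1+\varepsilon)\lambda^2}{2\log2}+C_\varepsilon\lambda .$$
Altogether $EJ\le(1+C\varepsilon)\lambda^2+C_\varepsilon\lambda^{7/4}$. Combine this with (2.5), $cu\le2p$ and $n/u\le cn/p$. Since $\varepsilon$ is arbitrary, the theorem follows. □

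**Proposition 2.1:** Let $\{F_\theta\}$ be a one parameter exponential family and let $p\ge c>0$. Put
$$\Psi(x)=p\big[(1+\varepsilon)\log^2(e+x/p)+C(\varepsilon,M)\big].$$

(i) If the losses are integrable and the prior is concentrated on $\{\theta:F_\theta\in\mathcal P_M\}$, then $B(p,c)\le B(0,c)+\Psi(B(0,c))$.

(ii) For the 0–1 loss and every sequential test $D$, monotone or not, there is a batch procedure $\tilde D$ such that
$$R_p(\theta,\tilde D)\le R_0(\theta,D)+\Psi(R_0(\theta,D))$$
for all $\varepsilon$, all $M$, and all $\theta$ with $F_\theta\in\mathcal P_M$.

**Proof:** Apply Theorem 1 to the monotone tests of Proposition 1.1. Use $cE_\theta N\le R_0$ and the fact that $\Psi$ is increasing and concave. □

**Remark on Theorem 1.** Monotonicity cannot be dropped. Let the $X_i$ be standard normal, and stop when the fractional part of $S_m$ is below $1/k$. At every step the conditional probability of stopping is of order $1/k$, so $EN$ is of order $k$. A batch of size $h$ contains on average at least $C^{-1}(h-1)\min(h/k,1)$ superfluous observations. For $p=c$ its extra cost is thus at least $ph/(C\sqrt k)$. Every batch procedure that samples until $N^*\ge N$ therefore pays at least a constant times $p\sqrt{EN}$.

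## Section 3: The Exact Price for a Normal Mean

Let $X_i\sim N(\theta,1/c)$, so that one unit of Fisher information costs 1. Equivalently, the observations have unit variance and mean $\theta\sqrt c$. The sum $cS_m$ is the value at time $cm$ of a Wiener process $Z$ with drift $\theta$.

The prior and the losses are fixed. Put $\Delta(\theta)=L(\theta,d_2)-L(\theta,d_1)$, which is nonincreasing. Assume:

(A1) $\int e^{\alpha\theta^2}[1+L(\theta,d_1)+L(\theta,d_2)]\,d\pi<\infty$ for some $\alpha>0$.

(A2) $\Delta\ge0$ for $\theta<\theta_0$ and $\Delta\le0$ for $\theta>\theta_0$. Both $\{\theta<\theta_0,\ \Delta>0\}$ and $\{\theta>\theta_0,\ \Delta<0\}$ have positive prior probability.

(A3) When $Z$ is observed continuously at cost 1 per unit time, it is not optimal to stop at once.

Let $B^f(p,c)$ be the Bayes risk among procedures whose batch sizes are fixed in advance. These sizes need not be equal, and the decision to stop may depend on the data.

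**Theorem 2:** Assume (A1)–(A3). As $p\to0$, uniformly in $0<c\le p$:

(i) $B(p,c)-B(0,c)=(1+o(1))\,p\log^2(1/p)$.

(ii) $B^f(p,c)-B(0,c)$ lies between two positive multiples of $\sqrt p$.

By (i), the factor $1+\varepsilon$ in Theorem 1 cannot be replaced by a number below 1, whatever batch procedure is used. Moreover, the rule $D^*$ built from the ordinary monotone Bayes test attains the expansion in (i).

In this section constants may depend on the prior and the losses. After a translation, and a decrease of $\alpha$, we may take $\theta_0=0$. Start the clock at $t_0=\alpha$, with $Z_{t_0}=0$. The posterior given $Z_t=x$ is then proportional to
$$e^{\theta x-\theta^2t/2}\,\pi_0(d\theta),\qquad\pi_0(d\theta)=e^{\alpha\theta^2/2}\pi(d\theta).$$
Let $\mu(t,x)$ and $g_i(t,x)$ be the posterior means of $\theta$ and $L(\theta,d_i)$. Put $g=\min(g_1,g_2)$ and $f=g_2-g_1$. Under the marginal law, $dZ=\mu(t,Z)\,dt+dW$ for a standard Wiener process $W$, and the $g_i(t,Z_t)$ are uniformly integrable martingales. Define
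$$V(t,x)=\inf_\zeta E_{t,x}[g(\zeta,Z_\zeta)+\zeta-t],$$
$$w(t,x)=g_2(t,x)-V(t,x)=\sup_\zeta E_{t,x}[f^+(\zeta,Z_\zeta)-(\zeta-t)],\tag{3.1}$$
where $\zeta\ge t$ ranges over stopping times.

The function $V$ is continuous. Indeed, the values of the truncated problems are continuous, and they converge locally uniformly. The convergence holds because the expected duration of a nearly optimal rule is locally bounded and the losses are locally uniformly integrable.

By the general theory of optimal stopping [17], $V(t,Z_t)+t$ is a submartingale. It is a martingale up to the first time $\tau$ at which $V=g$, and $\tau$ is finite and optimal.

The next lemma adapts the nondegeneracy and directional monotonicity arguments for the obstacle problem [5]. For the 0–1 loss, continuity of the boundaries was proved in [8].

**Lemma 6:** Assume (A1) and (A2). There are Lipschitz functions $a(t)<b(t)$ such that $V=g_1$ for $x\le a(t)$, $V=g_2$ for $x\ge b(t)$, and $V<g$ in between. The zero of $f(t,\cdot)$ lies strictly between them. For each $\bar t$ there is $\gamma>0$ such that
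$$(g-V)(t,x)\ge\gamma\min\{b(t)-x,\ x-a(t)\}^2,\qquad t\le\bar t,\quad a(t)<x<b(t).$$

**Proof:** *Step 1.* We have $f_x<0$, and with $k=C(1+|x|/t)$,
$$|\mu|\le k,\qquad|\mu_t|\le k\mu_x,\qquad|f_t|\le k|f_x| .\tag{3.2}$$
To see this, let $\phi$ be monotone and let $\theta,\theta'$ be independent draws from the posterior. The $x$ derivative of the posterior mean of $\phi$ is $\frac12E[(\phi(\theta)-\phi(\theta'))(\theta-\theta')]$. The $t$ derivative has the extra factor $-(\theta+\theta')/2$ inside the expectation.

It thus suffices to bound the mean of $|z|$ under a law proportional to $e^{-t|z-z_0|^2/2}\omega(dz)$. Here $\omega$ is a fixed finite nonzero measure on the line or the plane, and $|z_0|\le2|x|/t$.

Choose $A$ with $\omega(|z|\le A)>0$, and put $R=A+|z_0|$. The normalizing constant is at least $C^{-1}e^{-tR^2/2}$. For $r=|z-z_0|\ge2R$,
$$re^{-tr^2/2}\le e^{-tR^2/2}\,re^{-3t_0r^2/8}\le Ce^{-tR^2/2}.$$
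The mean is therefore at most $|z_0|+2R+C$, which proves (3.2).

*Step 2.* Suppose $w(t,x)>0$, and suppose $f\le0$ and $r|\mu|\le1$ on $\mathcal R=[t,t+r^2]\times[x-r,x+r]$. We claim that
$$\max_{\mathcal R}w\ge r^2/4.\tag{3.3}$$
Start at $(t,x)$, and let $\zeta$ be the smaller of $\tau$ and the exit time from $\mathcal R$. Put $\chi=(Z_\zeta-x)^2+\zeta-t$. Itô's formula gives $E\chi\le4E(\zeta-t)$, so
$$E[w(\zeta,Z_\zeta)-\chi/4]\ge w(t,x)>0.$$
If $\zeta=\tau$, then $w(\zeta,Z_\zeta)=f^+(\zeta,Z_\zeta)=0$. Otherwise $\chi\ge r^2$. This proves (3.3).

*Step 3.* By (A2), there is a compact interval in $(0,\infty)$ over which $\Delta$ has negative $\pi_0$-integral. When $x/t$ is large, $\theta x-\theta^2t/2\ge x/C$ on this interval, while $\theta x-\theta^2t/2\le0$ wherever $\Delta>0$.

Hence, for large $x/t$, we have $f<0$ and the posterior mean of $\Delta^+$ is at most $Ce^{-x/C}$. This mean bounds $w$. Now (3.3), with $r$ a small multiple of $1/(1+x)$, shows that $w=0$ for $x\ge K_0t$ if $K_0$ is large. Symmetrically, $V=g_1$ and $f>0$ for $x\le-K_0t$.

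*Step 4.* Let $K$ bound $k$ on $\{|x|\le3K_0t\}$. For points of the convex set $\Gamma=\{t\ge t_0,\ |x|\le2K_0t\}$, we claim that
$$w(t',x')\le w(t,x)\quad\text{if}\quad x'-x\ge K|t'-t|.\tag{3.4}$$
By subdividing the segment, we may assume that the two points are close. Run $Z'$ from $(t',x')$ and $Z$ from $(t,x)$ with the same Wiener process, indexing both by the elapsed time $s$. Put $\tilde Z=Z'-(x'-x)$.

By Step 3, the process $Z'$ stays in $\Gamma$ up to its optimal stopping time. Until then, (3.2) shows that $\mu$ is nondecreasing and $f$ is nonincreasing along the segment from $(t+s,\tilde Z_s)$ to $(t'+s,Z'_s)$. The drift of $\tilde Z$ is thus at least $\mu(t+s,\tilde Z_s)$. Since $\mu$ is locally Lipschitz, comparison gives $\tilde Z\ge Z$, and so
$$f(t'+s,Z'_s)\le f(t+s,\tilde Z_s)\le f(t+s,Z_s).$$
Using the optimal duration for $Z'$ in (3.1) proves (3.4).

It follows that $\{w=0\}=\{x\ge b(t)\}$ for a Lipschitz function $b$. The function $a$ is obtained symmetrically. From the zero of $f(t,\cdot)$, sampling for a short time $s$ gains at least $\sqrt s/C$, because $f_x<0$. This exceeds the cost $s$, so the zero lies in $(a(t),b(t))$.

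*Step 5.* Let $t\le\bar t$ and $x=b(t)-\delta$, with $\delta>0$ small. Apply (3.3) at $(t,x+\delta/2)$ with $r=\delta/4$. Every point $(t',x')$ of that rectangle satisfies the condition in (3.4). Hence $(g-V)(t,x)=w(t,x)\ge\delta^2/64$. The same bound holds near $a$. Away from the boundaries the assertion follows by compactness. □

**Proof of Theorem 2:** The upper bound in (i) follows from Proposition 2.1(i), since $B(0,c)\le g(t_0,0)$. For the upper bound in (ii), run the ordinary Bayes test in batches of constant size $\lceil\sqrt p/c\rceil$.

We turn to the lower bounds. Put $V_0=V(t_0,0)$. One may stop at the first observation after $\tau$, filling in the path by independent Brownian bridges. Therefore $B(0,c)\le V_0+c\le V_0+p$, and it is enough to bound the excess over $V_0$.

A batch procedure inspects $Z$ at $J$ times, each chosen at the preceding inspection. Let $T$ be the time at which it stops, and suppose its Bayes risk is at most $V_0+\mathcal E$. While $Z_t\notin[a(t),b(t)]$, the process $V(t,Z_t)$ equals one of the martingales $g_i(t,Z_t)$. During that time the increasing part of the submartingale $V(t,Z_t)+t$ grows at rate 1. Optional sampling gives
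$$pEJ+E(g-V)(T,Z_T)+E\int_{t_0}^T1\{Z_t\notin[a(t),b(t)]\}\,dt\le\mathcal E .\tag{3.5}$$
For $t\le\tau$ put $\delta_t=\min\{b(t)-Z_t,\ Z_t-a(t)\}$. By (A3), $\delta_{t_0}>0$.

*Lower bound in (i).* Put $\lambda=\log(1/p)$. We may assume $\mathcal E\le2p\lambda^2$. Fix $0<\eta<\frac12$ and $\bar t>t_0$; constants may now depend on both. Let $\zeta$ be the first time at which $\delta_t^2=p^{1-\eta}$. By Lemma 6 and (3.5),
$$P(T<\min(\zeta,\bar t))\le\mathcal E/(\gamma p^{1-\eta})\to0 .$$

Consider a batch that starts before $\min(\zeta,\bar t)$, at distance $\delta$ from the nearer boundary. Put
$$\ell=\log(\delta^2/p)\in[\eta\lambda,\ \lambda+C],\qquad h=\frac{\delta^2}{2(1-2\eta)\ell}.$$
Call the batch *long* if its duration exceeds $h$.

At the start of the batch, the posterior gives probability at least $\frac12$ to $\{|\theta|\le C\}$. After an elapsed time $s\in[(1-\eta)h,h]$, the process is therefore outside the boundaries with conditional probability at least
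$$\tfrac12\Big[1-\Phi\Big(\frac{\delta+Cs}{\sqrt s}\Big)\Big]\ge C^{-1}\ell^{-1/2}e^{-(1-\eta)\ell}.$$
In a long batch, the conditional expected time outside is thus at least $C^{-1}p\,\ell^{-3/2}e^{\eta\ell}$. This exceeds $p^{1-\eta^2/2}$ for small $p$. By (3.5), the expected number of long batches tends to 0.

Between the boundaries, the drift is bounded up to time $\bar t+1$. Also $h/\delta\to0$ uniformly. So the conditional probability that the distance falls to $(1-\eta)\delta$ within time $h$ is at most $2\exp(-\eta^2\delta^2/(8h))\le2p^{1/C}$. Since $EJ\le2\lambda^2$, with probability tending to 1 this happens in none of the batches considered.

Let $\phi(x)=x^{-2}\log(x^2/p)$, which decreases for $x^2\ge ep$. If a batch is not long and has no such fall, then the integral of $\phi(\delta_t)$ over it is at most
$$h\,(1-\eta)^{-2}\phi(\delta)=\frac1{2(1-2\eta)(1-\eta)^2}.$$
Thus on $\{\tau<\bar t\}$, outside an event whose probability tends to 0,
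$$J\ge2(1-2\eta)(1-\eta)^2\int_{t_0}^\zeta\phi(\delta_t)\,dt .\tag{3.6}$$

To evaluate the integral, put $I_t=\int_{t_0}^t\delta_s^{-2}ds$ and $I_t^+=\int_{t_0}^t(b(s)-Z_s)^{-2}ds$. Itô's formula and the Cauchy–Schwarz inequality give, along each path for $t<\tau$,
$$-2\log(b(t)-Z_t)=I_t^++M_t+O\big(1+\sqrt{I_t^+}\big).$$
Here $M$ is a continuous local martingale with quadratic variation $4I^+$.

If the exit is at $b$, the left side tends to infinity as $t\uparrow\tau$. Then $I_t^+\to\infty$, since otherwise $M_t$ would converge, and hence $M_t/I_t^+\to0$. On such a path $I_t-I_t^+$ is bounded. The other exit is symmetric, so $I_t\sim-2\log\delta_t$ almost surely as $t\uparrow\tau$.

Consequently $I_\zeta\sim(1-\eta)\lambda$ as $p\to0$, and almost surely
$$\int_{t_0}^\zeta\phi(\delta_t)\,dt=\int_{t_0}^\zeta(\lambda+2\log\delta_t)\,dI_t=\lambda I_\zeta-(\tfrac12+o(1))I_\zeta^2\sim\tfrac12(1-\eta^2)\lambda^2 .$$
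By (3.5) and (3.6),
$$\liminf\frac{\mathcal E}{p\lambda^2}\ge(1-2\eta)(1-\eta)^2(1-\eta^2)\,P(\tau<\bar t).$$
Let $\eta\to0$ and $\bar t\to\infty$.

*Lower bound in (ii).* Suppose, to the contrary, that along a sequence $p\to0$ there are procedures with fixed schedules and $\mathcal E=o(\sqrt p)$. We may take $\mathcal E\ge p$.

Choose $\bar t$ with $P(\tau<\bar t)>\frac34$. Since $a<b$ are Lipschitz, we also have $P(\tau>\bar t)>0$. On $\{T<\bar t<\tau\}$,
$$(g-V)(T,Z_T)\ge\gamma\min_{t\le\bar t}\delta_t^2>0.$$
By (3.5), the probability of this event tends to 0. Hence $P(T\ge\bar t)$ stays bounded away from 0, and (3.5) shows that $[t_0,\bar t]$ contains $O(\mathcal E/p)$ scheduled times.

Fix a large $K$, and now let $\zeta$ be the first time at which $\delta_t^2=K\mathcal E$. We exclude three events.

First, $P(T<\min(\zeta,\bar t))\le1/(\gamma K)$, by Lemma 6 and (3.5).

Second, $P(\zeta<\bar t,\ \tau>\zeta+K^2\mathcal E)\le CK^{-1/2}+o(1)$. This follows from the reflection principle, since the drift is locally bounded and the boundaries are Lipschitz.

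Third, consider the event that $\tau<\min(T,\bar t)$ and no scheduled time lies in $(\tau,\tau+K\mathcal E]$. It is determined at time $\tau$, and it implies $T>\tau+K\mathcal E$. Given this event, the expected time outside the boundaries is at least $K\mathcal E/3$ for small $p$. By (3.5), its probability is at most $3/K$.

If $\tau<\bar t$ and none of these events occurs, then $\tau$ is within $K^2\mathcal E$ of a scheduled time. For large $K$ this happens with probability at least $\frac12$. But the points of $[t_0,\bar t]$ with this property form a nonrandom set of measure $O(\mathcal E^2/p)\to0$.

On the other hand, the law of $\tau$ is absolutely continuous. Indeed, given $\theta$, the Cameron–Martin theorem reduces the hitting time of each Lipschitz boundary to that of a constant boundary. This is a contradiction. □

We conclude with the two examples of [9].

**Example 1:** Test $\theta<0$ against $\theta\ge0$, with a normal prior and the 0–1 loss.

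**Example 2:** Use the same hypotheses and prior, with loss $|\theta|$ for a wrong decision. This is Chernoff's problem [6].

Both examples satisfy (A1) and (A2). By Lemma 6, (A3) holds when the prior mean lies in an open interval around 0. For such priors, the set-up cost raises the Bayes risk by $(1+o(1))\,p\log^2(1/p)$ in both examples, whatever the prior variance. With batch sizes fixed in advance, the increase is of order $\sqrt p$.
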